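# The Exact VC Dimension of Large Sparse Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every conditional probability table of a Bayesian network has to be normalized. The logarithms of the distributions belonging to a given graph therefore fill, in general, only a thin curved part of the linear space they span. We ask whether the VC dimension notices this normalization.

For large graphs with bounded in-degree and boundedly many values per variable, it hardly does. If no node is a parent of more than a small fraction of the nodes, the VC dimension equals the dimension of the linear span exactly. It then exceeds the number of free parameters, the threshold included, if and only if the graph has a v-structure. The ratio can be arbitrarily close to two. For graphs with hubs, equality can fail for every number $n\ge3$ of variables, but it always holds up to $o(n)$.

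## 1. Bayesian networks and the number of free parameters

A Bayesian network describes the joint distribution of $X_1,\dots,X_n$ by one table for each variable. Let $X_k$ take values in $\Omega_k=\{0,\dots,m_k-1\}$, where $2\le m_k\le m$, and put $\Omega=\prod_k\Omega_k$. Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$, numbered so that parents precede their children. We write $\mathrm{pa}(k)$ for the set of parents of $k$ and call $\mathrm{fa}(k)=\mathrm{pa}(k)\cup\{k\}$ its *family*. Throughout, the in-degree is at most $\Delta$, where $\Delta\geq1$. The set $\mathcal P_G$ consists of the distributions
$$P(x)=\prod_{k=1}^n P_k(x_k\mid x_{\mathrm{pa}(k)}).$$
It has
$$d_G=\sum_{k}(m_k-1)\prod_{i\in \mathrm{pa}(k)}m_i$$
free parameters. Janzing and Herrmann (2003) pointed out that counting parameters is only a heuristic protection against over-fitting. They based their reliability bounds on the following quantity.

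**Definition 1.** The *VC dimension* $h_G$ of $\mathcal P_G$ is the largest size of a subset of $\Omega$ that is shattered by the sets $\{x:P(x)\ge\mu\}$ with $P\in\mathcal P_G$ and $\mu\in\mathbb R$. Here a set is *shattered* if each of its subsets is cut out by one of these sets.

They proved $h_G\le\sum_k\prod_{i\in\mathrm{fa}(k)}m_i$ by treating the logarithms of all table entries as unrelated real numbers. Call a subset of a family a *face*. If overlaps between families are counted only once, their argument gives the bound
$$D_G=\sum_{S\text{ a face}}\ \prod_{i\in S}(m_i-1),$$
where the empty face contributes $1$. This is the dimension of the unnormalized log-linear model generated by the families.

The bound makes no use of the fact that conditional probabilities sum to one. That fact matters when $G$ has a *v-structure*, that is, two non-adjacent nodes with a common child. The model is then a curved exponential family (Geiger *et al.*, 2001), and $D_G$ can be almost twice $d_G$. One might expect normalization to bring $h_G$ down to $d_G+1$. We show that, on the contrary,
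$$h_G=D_G$$
for all large graphs without hubs. Some condition on hubs is necessary, but $h_G=D_G-o(n)$ holds without any.

Herrmann and Janzing (2003) computed $h_G$ for the graph without arrows. The closest later work concerns classifiers that compare *two* distributions on the same graph. For binary variables, Nakamura *et al.* (2005) placed the dimension needed to represent these classifiers linearly between $d_G$ and $D_G$, and determined it in special cases. Li and Yang (2018) obtained exact values for undirected models, which cover the graphs without v-structures. Such classifiers have $2d_G$ parameters, whereas we have to shatter $D_G$ points with $d_G+1$. VC dimensions above the parameter count are known for suitably designed neural networks (Maass, 1994). Here the graph is given and the value is exact.

Section 2 gives the elementary bounds and a system of local coordinates. In Section 3 we show how to read off many linear forms from single $n$-tuples with few auxiliary quantities. Section 4 proves the exact formula. Section 5 treats graphs with hubs and lists some consequences.

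## 2. The linear space associated with a graph

We call the elements of $\Omega$ *points*. The *support* of $x$ is the set of its non-zero coordinates, and $|x|$ is the size of the support. We write $y\le x$ if $y$ arises from $x$ by setting some coordinates to zero. Restrictions of points are regarded as points in this way. Points with disjoint supports can be added. The point $1_w$ has entry $1$ at $w$ and $0$ elsewhere.

Let $L$ be the space of sums of functions each depending on one family. The functions $x\mapsto\mathbf 1[y\le x]$, where the support of $y$ is a face, form a basis of $L$. Hence $\dim L=D_G$, and Möbius inversion gives
$$f(x)=\sum_{y\le x}\theta_y(f),\qquad \theta_y(f)=\sum_{y'\le y}(-1)^{|y|-|y'|}f(y'),\tag{1}$$
where $\theta_y$ vanishes on $L$ unless the support of $y$ is a face. Put
$$\mathcal M=\{c+\ln P: c\in\mathbb R,\ P\in\mathcal P_G\text{ strictly positive}\}\subset L .$$
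The constant $c$ and the tables can be recovered smoothly from $c+\ln P$, so $\mathcal M$ is a manifold of dimension $d_G+1$.

A list of points is shattered if and only if the functions in $\mathcal M$ take every pattern of strict signs on it. Indeed, a positive threshold can be lowered slightly so that it is not a value of $P$, and the tables can then be perturbed to positive ones. A threshold $\mu\le0$ corresponds to the constant function $1\in\mathcal M$. Note that points on which all sign patterns occur are automatically distinct.

A *configuration* of $k$ is a point $a$ supported in $\mathrm{pa}(k)$. We write $(\xi,a)$ for the point obtained from it by setting $x_k=\xi$. We call $a$ *new* if $a\neq0$ and its support lies in no family $\mathrm{fa}(j)$ with $j<k$. Otherwise $a$ is *old*. We shall often use the following immediate consequence.

> **(O)** If $x$ is supported in $\mathrm{fa}(k)$ and $j>k$, then $x_j=0$ and $x_{\mathrm{pa}(j)}$ is an old configuration of $j$.

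Let $y\ne0$ be supported on a face, and let $k$ be the first node whose family contains this face. Then either $y=(\xi,a)$ with $\xi\geq1$, or $y$ is a new configuration of $k$. Conversely, each such point has $k$ as its first node. Therefore
$$D_G=d_G+1+\#\{(k,a): a\text{ is a new configuration of }k\}.\tag{2}$$

The following bounds rest on standard arguments; for the lower one compare Erlich *et al.* (1997).

**Theorem 2.** *We have $d_G+1\le h_G\le D_G$. The two bounds agree if and only if $G$ has no v-structure.*

*Proof.* The evaluations at shattered points are linearly independent on $L$, since a linear relation excludes a sign pattern. This gives the upper bound. For the lower bound, choose $d_G+1$ points whose evaluations are independent on the tangent space of $\mathcal M$ at the zero function, and apply the inverse function theorem.

Without v-structures, each non-empty parent set lies in the family of its last element, so no configuration is new. If $i,j$ are non-adjacent and have a common child, the first family containing both belongs to a third node. That node has a new configuration. Now use (2). ∎

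For a configuration $a$ of $k$ define linear forms on $L$ by
$$A_{k,a}(f)=f(1,a)-f(0,a),\qquad S_{k,a}(f)=f(1,a)+f(0,a),$$
$$Z_{k,a,\xi}(f)=2f(\xi,a)-S_{k,a}(f)\qquad(2\le\xi<m_k).$$

**Lemma 3.** *For each new configuration $a$ of each $k$, let $W_{k,a}$ be $S_{k,a}$ plus any linear combination of the $S_{k,a'}$ with $a'<a$. Suppose the tables of $f^*\in\mathcal M$ satisfy $P_k(0\mid a)\ne P_k(1\mid a)$ for all new $a$. Then the forms*
$$f(0),\qquad A_{k,a}\ (a\text{ old}),\qquad W_{k,a}\ (a\text{ new}),\qquad Z_{k,a,\xi}$$
*are local coordinates on $\mathcal M$ at $f^*$.*

*Proof.* There are $d_G+1$ forms, so it suffices to show that a tangent vector $g$ annihilated by all of them is zero. Write $g=g_0+\sum_kg_k$, where $g_0$ is constant and $g_k(\xi,a)$ is the variation of $\ln P_k(\xi\mid a)$. Normalization gives
$$\sum_\xi P_k(\xi\mid a)\,g_k(\xi,a)=0.\tag{3}$$

We first show, by descending induction on $k$, that $g_k(\cdot,a)=0$ for old $a$. At the points $(\xi,a)$, the terms $g_j$ with $j>k$ vanish by (O) and induction. The terms with $j<k$ do not depend on $\xi$. The vanishing of $A_{k,a}$ and the $Z_{k,a,\xi}$ thus makes $g_k(\cdot,a)$ constant, and (3) makes it zero. Now $g(0)=0$ gives $g_0=0$.

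Next we show $g_k=0$ by ascending induction. At this stage $g(\xi,a)=g_k(\xi,a)$ for all configurations $a$ of $k$. So $S_{k,a}(g)=0$ for old $a$. Induction on $|a|$, using $W_{k,a}(g)=0$, extends this to new $a$. Thus $g_k(0,a)=-g_k(1,a)$, and $g_k(\xi,a)=0$ for $\xi\ge2$. Equation (3) becomes $(P_k(1\mid a)-P_k(0\mid a))\,g_k(1,a)=0$, which finishes the proof. ∎

We shall start from tables of a special shape. Let $\chi(0)=-1$, $\chi(1)=1$ and $\chi(\xi)=0$ otherwise. For real numbers $\eta_k(a)$ put
$$\ln P_k(\xi\mid a)=\eta_k(a)\chi(\xi)-\psi_k(\eta_k(a)),\qquad \psi_k(\eta)=\ln(2\cosh\eta+m_k-2).\tag{4}$$

By (2), each new configuration has to supply one sign more than it has parameters. The idea is to let $A_{k,a}$ detect the sign of $\eta_k(a)$ and $W_{k,a}$ its absolute value. The difficulty is that Definition 1 admits only evaluations at points, and these forms are not evaluations.

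## 3. Representing linear forms by single points

Write $E_x(f)=f(x)-f(0)$. The next lemma expresses each of many local forms as one $E_x$ plus corrections. The corrections are shared, so that far fewer are needed than there are forms. The first step of the proof is an instance of an idea of Bukh (2017): a matrix with few distinct off-diagonal entries can have low rank when its diagonal entry is an integer affine combination of them.

**Lemma 4.** *For every integer $b\ge2$ and every $\varepsilon>0$ there are $\delta>0$ and an integer $C\geq2$ with the following property for all $n\ge1/\delta$.*

*Let at most $n$ sets be given, each consisting of at most $b$ variables with at most $b$ values. Let $L$ be the space of sums of functions of these sets. Let at most $bn$ forms $\ell$ on $L$ be given. Suppose each has a **location**, which is a set of at most $b$ variables, and is a sum of at most $b$ terms $\pm E_y$ with $y$ supported in that location. Suppose no variable lies in the locations of more than $\delta n$ forms.*

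*Then there is a list $(\rho_r)_{r\in R}$ of at most $\varepsilon n$ forms $\rho_r=\pm E_{z_r}$, repetitions allowed, such that each given form can be written as*
$$\ell=E_{x_\ell}+\sum_{r\in R_\ell}\rho_r,\qquad R_\ell\subset R.\tag{5}$$
*Moreover $|x_\ell|,|z_r|,|R_\ell|\le C$, and no $r$ lies in more than $C$ of the sets $R_\ell$.*

*Proof.* Faces are now the subsets of the given sets, and (1) still holds.

*Step 1: one group.* Since $E_0=0$ and $2^{b-1}\ge b$, we can write each form as
$$\ell=\sum_{I\subset\{1,\dots,b\}}(-1)^{|I|}E_{y(\ell,I)}$$
with all $y(\ell,I)$ supported in its location.

Let $s$ be an integer and $N=s^b$. A *group* is an array $(\ell_q)$ of forms with pairwise disjoint locations, indexed by $q\in\{1,\dots,s\}^b$. A face *crosses* the group if it lies in the union of the locations but in no single one. There are at most $B=2^{bN}$ crossing faces. If each $y_q$ is supported in the location of $\ell_q$, then (1) gives
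$$E_{\sum_q y_q}=\sum_qE_{y_q}+\sum_y\theta_y,\tag{6}$$
where the last sum runs over those $y\le\sum_qy_q$ whose support is a crossing face.

Let $I(p,q)=\{i:p_i\ne q_i\}$ and define
$$x_p=\sum_q y(\ell_q,I(p,q)),\qquad z(p,I,J)=\sum_{q:\,I(p,q)\subset J}y(\ell_q,I).$$
In the sum $\sum_qE_{y(\ell_q,I(p,q))}$, insert the identity
$$\mathbf 1[I(p,q)=I]=\sum_{J\subset I}(-1)^{|I\setminus J|}\mathbf 1[I(p,q)\subset J].$$
The terms with $J=\emptyset$ add up to $\ell_p$. Applying (6) at most $3^b$ times, we obtain
$$\ell_p=E_{x_p}-\sum_{\emptyset\ne J\subset I}(-1)^{|I\setminus J|}E_{z(p,I,J)}+\sum_y n_{p,y}\theta_y .\tag{7}$$
Here the supports of the $y$ are crossing faces, and the $n_{p,y}$ are integers with $|n_{p,y}|\le3^b$. The point $z(p,I,J)$ depends only on $I$, $J$ and the coordinates of $p$ outside $J$. So the middle sums for the whole group involve at most $3^bN/s$ different terms.

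*Step 2: choosing the groups.* We need groups that cover almost all forms and have few crossing faces altogether. Add zero forms with empty locations until the number $n'$ of forms is a multiple of $N$ between $bn$ and $2bn$. This is possible if $\delta\leq 1/N$.

Let $\Lambda\geq1$ and $0<\gamma<1$. Form a random set $Y$ by including each face independently with probability $\gamma$. Independently, take $T=\lceil\Lambda/\gamma^B\rceil$ independent uniformly random partitions of the forms into arrays of size $N$. *Accept* an array if it is a group, all of its crossing faces lie in $Y$, and an independent coin with success probability $\gamma^{B-B'}$ succeeds, where $B'$ is the number of these faces. Given the partitions, each group is accepted with probability $\gamma^B$. The expected number of accepted groups is at most $(\Lambda+1)n'/N$.

Fix $\ell$, and list it together with its $T(N-1)$ companions in the $T$ partitions. Two specified entries of this list have intersecting locations with probability at most $b\delta n/(n'-2)\le2\delta$. Suppose no two do. Then the $T$ arrays containing $\ell$ are groups. No face crosses two of them, since a face crossing one of them meets the location of a companion in that array. They are therefore accepted independently. Hence $\ell$ lies in no accepted group with probability at most $e^{-\Lambda}+2\delta(TN)^2$.

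*Step 3: the list.* We enter the following forms:

* for each accepted group, the signed terms of the middle sums in (7);
* for each $y$ with support in $Y$ and each $y'\le y$, $3^b$ copies of both $E_{y'}$ and $-E_{y'}$;
* for each form in no accepted group, its own terms. For such a form we put $x_\ell=0$.

For $y\neq0$, (1) expresses $\theta_y$ as a signed sum of the $E_{y'}$. So (5) holds for every form. The expected length of the list is at most
$$\frac{(\Lambda+1)3^bn'}{s}+2\gamma(12b)^bn+bn'\left(e^{-\Lambda}+2\delta(TN)^2\right).$$
Choosing $\Lambda,s,\gamma,\delta$ in this order makes this at most $\varepsilon n/2$. Fix an outcome with at most this length.

The numbers $|x_\ell|,|z_r|,|R_\ell|$ are bounded by a constant $C_0$ depending only on $b$ and $N$. Finally, replace an entry used by $u$ forms with $\lceil u/C\rceil$ copies, each used at most $C$ times. This adds at most $2bnC_0/C$ entries, which is at most $\varepsilon n/2$ for large $C\geq C_0$. ∎

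## 4. The VC dimension of a graph without hubs

A node with $u$ children belongs to $u+1$ families. The hypothesis below therefore says that $n\ge1/\delta$ and that no node is a parent of a substantial fraction of the nodes. It holds eventually along every sequence of graphs with maximal out-degree $o(n)$.

**Theorem 5.** *For all $\Delta$ and $m$ there is $\delta>0$ such that*
$$h_G=D_G$$
*whenever no node of $G$ belongs to more than $\delta n$ families. The value remains $D_G$ if only distributions in an arbitrarily small neighbourhood of the uniform distribution are admitted.*

*Proof.* We construct $D_G$ shattered points. The corrections in (5) will be stored in the log-odds of some of the nodes. Storing them changes the quantities to be stored, and we resolve this by a contraction argument. All constants depend only on $\Delta$ and $m$, and $\delta$ is chosen last.

*Step 1: the forms.* For new $a$ put
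$$W_{k,a}=\sum_{a'\le a}(-1)^{|a|-|a'|}S_{k,a'}.$$
The *sign forms* are all $A_{k,0}$ and all $A_{k,a}$ with $a$ new. The *null forms* are all $W_{k,a}$, all $Z_{k,a,\xi}$, and all $A_{k,a}-A_{k,0}$ with $a\ne0$ old. By (2) there are $D_G-1$ forms in total.

Let $V\subset L$ be the linear space of functions
$$f_\eta(x)=\sum_k\big[\eta_k(x_{\mathrm{pa}(k)})\chi(x_k)+\eta_k(0)\big],\qquad\text{where }\eta_k(a)=\eta_k(0)\text{ for old }a.\tag{8}$$
The $k$-th summand vanishes unless $x_k\ne0$ or $x_{\mathrm{pa}(k)}$ is new. In these cases we say that $x$ *touches* $k$. Then $k$ is the first node whose family contains the support of $x_{\mathrm{fa}(k)}$. So $x$ touches at most $2^{|x|}$ nodes.

By (O), the summands with $j>k$ vanish at points supported in $\mathrm{fa}(k)$. This gives $A_{k,a}(f_\eta)=2\eta_k(a)$ and $Z_{k,a,\xi}(f_\eta)=0$. Also, $S_{k,a'}(f_\eta)$ is a constant plus twice the summands with $j<k$, evaluated at $a'$. If $a$ is new, each of these summands ignores some coordinate in the support of $a$, so $W_{k,a}(f_\eta)=0$. Thus $f(0)$ and all null forms vanish on $V$.

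If $|\eta_k(a)|=|\eta_k(0)|$ for all $k$ and $a$, then $f_\eta\in\mathcal M$, because the normalizing terms in (4) are constant.

*Step 2: registers.* Apply Lemma 4 to the $D_G-1$ forms, with $b=m^{\Delta+1}$, $\varepsilon=1/32$, and location $\mathrm{fa}(k)$ for the forms of node $k$. Each form is a signed sum of at most $b$ terms $E_y$, since its coefficients sum to zero. Each variable lies in at most $b\delta n$ locations.

Call the indices $r\in R$ *registers*. A register is *positive* or *negative* according to the sign in $\rho_r=\pm E_{z_r}$. For each positive $r$, add a negative register $r^*$ with $z_{r^*}=z_r$.

A *task* is a pair $(x,R')$, and it stands for the form $E_x+\sum_{r\in R'}\rho_r$. We use three kinds:

* $(x_\ell,R_\ell)$ for each form $\ell$, which stands for $\ell$;
* $(z_r,\{r\})$ for each negative register, which stands for $0$;
* $(0,\{r,r^*\})$ for each positive register, which stands for $0$.

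A task contains at most $C$ registers, and a register occurs in at most $C+2$ tasks. We can thus colour the registers with boundedly many colours so that registers in a common task get different colours. Cut each colour class into *blocks* of size $K=2^{2C+8}-1$. Fill incomplete blocks with negative registers having $z_r=0$, each with its own task. We keep the name $R$ for the enlarged set. For small $\delta$ we have $|R|\le n/8$.

Call a node *light* if it is touched by $z_r$ for at most $2^{C+1}$ registers $r$. Each $z_r$ touches at most $2^C$ nodes, so at least $n/2$ nodes are light. Put $\Gamma=2^{C+2}$ and $\rho=(\rho_r)_{r\in R}$. If $\eta_k\equiv0$ for all nodes that are not light, then the Cauchy–Schwarz inequality gives, in the Euclidean norm,
$$\|\rho(f_\eta)\|^2\le\sum_r2^C\sum_{k\text{ touched by }z_r}4\max_a\eta_k(a)^2\le\Gamma^2\sum_k\max_a\eta_k(a)^2.\tag{9}$$

*Step 3: the points.* Assign two light nodes $w_r,w'_r$ to each register, all of them distinct, subject to the following condition.

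> For every task $(x,R')$, a node assigned to a register of a block meeting $R'$ shares no family with another such node, nor with a node in the support of $x$.

This can be done greedily. Each choice is constrained by at most $C_1$ nodes, where $C_1$ depends only on $C$. Each of these shares a family with at most $(\Delta+1)\delta n$ nodes. At most $n/4$ nodes are assigned in total, so a light node remains available if $C_1(\Delta+1)\delta<1/4$.

Identify each block with the non-zero vectors of $\mathbb F_2^{2C+8}$. Let $M$ be the real $R\times R$ matrix with $M_{ri}=\langle r,i\rangle\in\{0,1\}$ if $r$ and $i$ lie in the same block, and $M_{ri}=0$ otherwise. Its blocks are the usual matrices of the Hadamard code. Each column has $2^{2C+7}$ ones, and two different columns of one block have $2^{2C+6}$ ones in common. Hence $M^{\mathsf T}M-2^{2C+6}\,\mathrm{Id}$ is positive semidefinite, that is,
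$$\|2Mt\|\ge4\Gamma\|t\|\qquad(t\in\mathbb R^R).\tag{10}$$

Define points $u_r$ and forms $e_r$ by
$$u_r=\sum_{i:\,M_{ri}=1}(1_{w_i}+1_{w'_i}),\qquad e_r=\sum_iM_{ri}\,(A_{w_i,0}+A_{w'_i,0})-\rho_r .$$
The *point of a task* $(x,R')$ is $x+\sum_{r\in R'}u_r$. The registers of $R'$ lie in different blocks, so the supports are disjoint. No added node $w$ shares a family with another node of the support. It therefore contributes exactly $f(1_w)-f(0)=A_{w,0}(f)$. For every $f\in L$ we get
$$f\Big(x+\sum_{r\in R'}u_r\Big)=f(0)+\Big(E_x+\sum_{r\in R'}\rho_r\Big)(f)+\sum_{r\in R'}e_r(f).\tag{11}$$

We take the point $0$, the points of all register tasks, and the points of all forms except the $A_{w_r,0}$. Their number is $1+|R|+(D_G-1-|R|)=D_G$.

*Step 4: a fixed point.* Prescribe arbitrary signs on these points, and write $\sigma(\ell)$ for the sign at the point of $\ell$. For $t\in\mathbb R^R$ define $f^t\in V$ by
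$$\eta_{w'_r}(0)=\sigma(A_{w'_r,0})\,(1+|t_r|),\qquad \eta_{w_r}(0)=t_r-\eta_{w'_r}(0),$$
by $\eta_k(0)=\sigma(A_{k,0})$ for all other nodes, and by
$$\eta_k(a)=\sigma(A_{k,a})\,|\eta_k(0)|\qquad\text{for all $k$ and all new }a.\tag{12}$$
All $|\eta_k(a)|$ are at least $1$, and $f^t\in\mathcal M$ by Step 1. Every sign form that has a point takes its prescribed sign on $f^t$. With $e=(e_r)_{r\in R}$ we have
$$e(f^t)=2Mt-\rho(f^t).$$

If $t$ is replaced by $t'$, the values of $\eta_{w'_r}$ change by at most $|t_r-t'_r|$, and those of $\eta_{w_r}$ by at most $2|t_r-t'_r|$. Nothing else changes. By (9) and (10), the map $t\mapsto(2M)^{-1}\rho(f^t)$ has Lipschitz constant at most $\sqrt5/4<1$. At its fixed point, $e(f^t)=0$.

Put $f^*=\kappa f^t$ with any $\kappa>0$. Then $f^*\in\mathcal M\cap V$, equation (12) still holds, and $e(f^*)=0$. By (11), $f^*$ has the prescribed strict signs at the points of sign forms and vanishes at all our other points.

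*Step 5: the remaining signs.* By Lemma 3, the form $f(0)$, the null forms and the $A_{k,0}$ are local coordinates on $\mathcal M$ at $f^*$. We claim that the coordinates $A_{w_r,0}$ can be replaced by the $e_r$.

Change each $\eta_{w_r}(0)$ by a small amount $\tau_r$, keep the other $\eta_k(0)$ fixed, and maintain (12). The function stays in $\mathcal M\cap V$. The coordinate $A_{w_r,0}$ changes by $2\tau_r$, and no other coordinate changes. Since $\eta_{w_r}(0)\ne0$, the change $g_\tau$ of the function is linear in $\tau$. The vector $e$ changes by $2M\tau-\rho(g_\tau)$, which has norm at least $3\Gamma\|\tau\|$ by (9) and (10). The relevant block of the Jacobian is thus invertible, which proves the claim.

Consequently $f(0)$, the $e_r$ and the null forms can be given any sufficiently small values by some $f\in\mathcal M$ near $f^*$. By (11), these values determine the values of $f$ at $0$, at the points of negative registers, of positive registers, and of null forms. In this order, the dependence is triangular with unit diagonal. So all these points can be given their prescribed signs. The signs at the other points persist under a small perturbation.

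This proves $h_G\ge D_G$, and Theorem 2 gives equality. Taking $\kappa$ small proves the last assertion. ∎

## 5. Graphs with hubs

The hypothesis of Theorem 5 cannot be replaced by the assumption that $n$ is large.

**Theorem 6.** *Let $n\ge3$ and let all variables be binary. Let nodes $1$ and $2$ have no parents, let node $3$ have parents $1,2$, and let every further node have parents $2,3$. Then $h_G=D_G-1=4n-5$.*

*Proof.* We have $d_G=4n-6$ and $D_G=4n-4$. By Theorem 2 it suffices to exclude a shattered set of $D_G$ points.

The space $L$ is the direct sum of four spaces $L_{uv}$. The functions in $L_{uv}$ vanish unless $(x_2,x_3)=(u,v)$ and are affine in the other variables. The evaluations at $D_G$ shattered points would be a basis of the dual of $L$. Hence
$$\varphi_{uv}(f)=f(1,u,v,0,\dots,0)-f(0,u,v,0,\dots,0)$$
would be a non-trivial combination of the evaluations at those shattered points with $(x_2,x_3)=(u,v)$. By prescribing signs at the points, we could force the signs of the four $\varphi_{uv}$ independently.

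Force $\varphi_{0v}>0$ and $\varphi_{1v}<0$ for both $v$. The first pair of inequalities says
$$P_1(1)P_3(v\mid1,0)>P_1(0)P_3(v\mid0,0).$$
Summing over $v$ gives $P_1(1)>P_1(0)$. The second pair gives the opposite inequality. ∎

However, hubs cannot affect the leading term.

**Theorem 7.** *For all $\Delta$, $m$ and $\varepsilon>0$ there is $n_0$ such that $h_G\ge D_G-\varepsilon n$ for every graph of in-degree at most $\Delta$ with $n\ge n_0$ nodes.*

*Proof.* Let $b=m^{\Delta+1}$ and let $\alpha>0$ be small. Call the last $\lceil\alpha n\rceil$ nodes *spare*. Let $G'$ be the graph on the other nodes, and let $\mathcal M'$ be its manifold. The spare variables may be made independent of everything else. So for $f\in\mathcal M'$ and arbitrary real $\beta_w$,
$$f+\sum_{w\text{ spare}}\beta_w\mathbf 1[x_w=1]\in\mathcal M.\tag{13}$$

*Step 1: separating the hubs.* The *degree* of a node is the number of families containing it. The degrees sum to at most $(\Delta+1)n$. Put $\delta_0=1$. Given $\delta_i$, choose $0<\delta_{i+1}<\delta_i$ so that $b\delta_{i+1}$ is at most the $\delta$ of Lemma 4 for
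$$\varepsilon_i=\tfrac12\,\alpha\, m^{-(\Delta+1)/\delta_i}.$$
For some $i\le(\Delta+1)/\alpha$, the degrees lying in $(\delta_{i+1}n,\delta_in]$ sum to at most $\alpha n$. Let $H$ be the set of nodes of $G'$ with degree above $\delta_in$. Then $|H|\le(\Delta+1)/\delta_i$, which is bounded independently of $n$.

Call a node $k\notin H$ of $G'$ *good* if its family contains no node with degree in that interval and none of its new configurations is supported in $H$. A set can be the support of a new configuration for only one node. So at most $\alpha n+|H|+2^{|H|}$ nodes of $G'$ are not good.

*Step 2: the forms.* Let $k$ be good. The restriction $\bar a$ of a configuration $a$ to $H$ is old. For new $a$, put $W_{k,a}=S_{k,a}-S_{k,\bar a}$. The sign forms are now the $A_{k,a}$ with $a$ new or $a=\bar a$. The null forms are the $W_{k,a}$, the $Z_{k,a,\xi}$, and the $A_{k,a}-A_{k,\bar a}$ for the remaining $a$. By (2), the good nodes have at least $D_G-2b\alpha n-O(1)$ forms altogether.

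We claim that these forms take every sign pattern $\sigma$ on $\mathcal M'$. Use the tables (4). If $k$ is not good, put $\eta_k\equiv1$. If $k$ is good and $a$ is old, put $\eta_k(a)=\sigma(A_{k,\bar a})\,c_k$, with $c_k>0$ still to be chosen. At old configurations, every table then depends only on the restriction to $H$. By (O), the factors with $j>k$ are therefore constant on points that are supported in $\mathrm{fa}(k)$ and agree on $H$. For good $k$ this gives $A_{k,a}=2\eta_k(a)$, $Z_{k,a,\xi}=0$ and
$$W_{k,a}=2\big(\psi_k(c_k)-\psi_k(\eta_k(a))+\omega_{k,a}\big),$$
where $\omega_{k,a}$ depends only on the tables of nodes $j<k$.

Proceed in increasing order of $k$. Choose $c_k$ so large that $\psi_k(c_k)+\omega_{k,a}>\psi_k(0)$ for all new $a$. The function $\psi_k$ is even, continuous and unbounded, so there is $\eta_k(a)\ne0$ of sign $\sigma(A_{k,a})$ with $W_{k,a}=0$. Now all sign forms have the required signs and all null forms vanish. By Lemma 3, with $W_{k,a}=S_{k,a}$ at the nodes that are not good, a small perturbation gives the null forms their required signs too.

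*Step 3: the points.* Each form involves only points with one common restriction $v$ to $H$, and its coefficients sum to zero. For each $v$, apply Lemma 4 with $\varepsilon_i$ to the corresponding forms. We regard them as forms in the function $x\mapsto f(v+x)$ of the variables outside $H$, with locations $\mathrm{fa}(k)\setminus H$. By the definition of good nodes, no variable lies in more than $b\delta_{i+1}n$ locations. We obtain
$$\ell(f)=f(v+x_\ell)-f(v)+\sum_{r\in R_\ell}\rho_r(f).$$

For large $n$, the corrections $\rho_r$ and $-f(v)$ number at most $m^{|H|}(\varepsilon_in+1)\le\alpha n$. Give each its own spare node $w$, and let $\beta_w$ in (13) be its value on $f$. To $\ell$ assign the point $v+x_\ell$, with the spare nodes of its corrections set to $1$. This point does not depend on $f$, and the function (13) takes the value $\ell(f)$ there. The points are therefore shattered. Taking $\alpha<\varepsilon/(3b)$ completes the proof. ∎

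We list some consequences. Here $\Delta$ and $m$ are fixed and $n$ is large.

* **Parameter counting.** For a graph as in Theorem 5, $h_G=d_G+1$ holds if and only if there is no v-structure. For example, take binary variables with $\mathrm{pa}(k)=\{k-1,k-3\}$, omitting indices below $1$. Then $d_G=4n-7$ and $h_G=5n-9$.

* **The largest value for a given in-degree.** Let all $m_k=m$, and let the parents of $k$ be the positive numbers among $k-(2^i-1)$, $1\le i\le\Delta$. Two families share at most one node, so every configuration with at least two non-zero entries is new. Theorem 5 gives
$$h_G=\big(m^{\Delta+1}-\Delta(m-1)-1\big)\,n-O(1).$$
Configurations with at most one non-zero entry are old in every graph. So this is the maximum over all graphs of in-degree $\Delta$, up to an additive constant. It replaces the bound $nm^{\Delta+1}$ of Janzing and Herrmann (2003).

* **The factor two.** Equation (2) implies $h_G-1<2d_G$ for every graph. For the binary version of the preceding graphs, $(h_G-1)/d_G$ tends to $2-(\Delta+1)2^{-\Delta}$. The supremum of this ratio over all Bayesian networks is therefore exactly $2$.

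* **The cut-off.** Janzing and Herrmann restrict their hypotheses to distributions bounded below by some $\lambda$. For the graphs of Theorem 5, no cut-off $\lambda<1/|\Omega|$ lowers the VC dimension.

## 6. Conclusions

We have determined the VC dimension of every large Bayesian network with bounded in-degree, boundedly many values per variable and no hubs. It equals the dimension of the unnormalized log-linear model, although the network may have only about half as many parameters. Hubs can destroy the exact equality, but they change the value by at most $o(n)$. Taking normalization into account therefore cannot improve the leading term of the VC dimension that enters the reliability bounds.

Our proof gives a very small value of $\delta$, and we have not tried to optimize it. We also do not know whether $D_G-h_G$ is bounded by a constant depending only on $\Delta$ and $m$.
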